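# The Quadratic Cost of Delay when Data is Sparse

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how much delay, and hence how much parallelism, nonsmooth stochastic convex optimization can tolerate when the data is sparse. Each of $N$ samples touches at most $k$ coordinates and yields one subgradient, which arrives $m$ steps late. We show that the minimax error is at most a constant times the serial rate of Duchi, Jordan and McMahan, plus a term of relative size $k^{3/2}(m/N)^2\log^{3/2}(N/m)$. This is the dependence on delay usually associated with smooth problems, and it holds in every dimension. We also prove a lower bound of order $k(m/N)^2$, up to logarithms, for all methods. For features of frequency $p$ in high dimension, the largest harmless delay is therefore $(Np)^{3/4}/p$, up to powers of $k$ and $\log N$. The guarantee for asynchronous AdaGrad stops at $1/p$.

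## 1 Introduction and problem setting

Let $\mathcal X\subset[-R,R]^d$ be compact and convex, and consider the problem

$$\operatorname*{minimize}_{x\in\mathcal X}\ f(x):=\mathbb E[F(x;\xi)].\tag{1}$$

An *instance* consists of a distribution for $\xi$, integrable losses $F$, and a selection $g(x;\xi)\in\partial_xF(x;\xi)$.

**Assumption A.** *Each sample has a support $S=S(\xi)\subset[d]$ with $|S|\le k$, and $\mathbb P(j\in S)\le p_j\le 1$. The function $F(\cdot;\xi):\mathbb R^d\to\mathbb R$ is convex, depends only on $x_S$, and has subgradients of $\ell_\infty$-norm at most $M$.*

A *method with delay $m$* makes one pass over $N$ independent samples. At step $i$ it sees the support of $\xi^i$, as a Hogwild! processor does [18], and chooses a point $x^i\in\mathbb R^d$. The vector $g(x^i;\xi^i)$ becomes available at step $i+m$. After all answers have arrived, the method returns $\widehat x\in\mathcal X$. This models $m$ processors working concurrently. We write $\epsilon^*_{N,m}$ for the minimax value of $\mathbb E f(\widehat x)-\min_{\mathcal X}f$ over randomized methods and instances obeying Assumption A. The two relevant scales are

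$$r_N:=MR\sum_{j=1}^d\min\Big\{p_j,\sqrt{p_j/N}\Big\}\qquad\text{and}\qquad r_0:=MR\sum_{j=1}^dp_j .$$

Every feasible point has error at most $2r_0$.

Duchi, Jordan and McMahan [12] identified $r_N$ as the serial minimax rate on a box. They showed that an asynchronous AdaGrad essentially attains it on product domains when $m\lesssim1/p$, where $p=\max_jp_j$. Stich et al. [20] argue that such a condition is necessary for SGD. The condition is restrictive, since a single common word in a text corpus makes $p$ a constant. These results leave open how much parallelism sparse data itself permits.

We show that in high dimension, for polylogarithmic or larger $k\le N/m$, and ignoring logarithms in the delay terms,

$$r_N+k\Big(\frac mN\Big)^2r_0\ \lesssim\ \epsilon^*_{N,m}\ \lesssim\ r_N+k^{3/2}\Big(\frac mN\Big)^2r_0 .\tag{2}$$

The upper bound holds for every convex domain and all frequencies $p_j$, and it loses only a universal constant on $r_N$.

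A delay term $(m/N)^2$ is optimal for *smooth* objectives [9, 22]. For nonsmooth objectives with dense data in high dimension, Woodworth et al. [22] show that the term is $\sqrt{m/N}$, and that it is $m/N$ even with a proximal oracle. Randomized smoothing [11] gives $d^{1/4}m/N$; smoothing only on the support replaces $d$ by $k$. Ball acceleration [5, 8] gives $\sqrt d\,(m/N)^{3/2}$, and its recent $\ell_p$ extensions [17] also pay a power of $d$. Dong et al. [10] minimize finite sums of sparse functions with few total queries, but they query each summand repeatedly and sequentially. For our one-pass setting, we know of no published dimension-free bound better than linear in $m/N$.

Our upper bound inserts posterior moments of the minimizer into an accelerated scheme [14], and uses the posterior covariance as a smoothing matrix. Several ingredients come from elsewhere. The passage from Bayesian to minimax bounds follows [1, 4]; see [7] for a recent use of minimax duality in oracle complexity. Adapting a smoothing kernel to current beliefs is an idea from convex bandits [6], and our linear tilt is the basic step of stochastic localization [13]. To control noise we use a variant of the pinning argument [15] and chaining of mutual information [2, 24]. The lower bound hides one random key per round, as in [16, 22], inside a system of local marginals in the style of Sherali and Adams [19].

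**Notation** We write $\mathcal O(1)$ for universal constants and $C_S$ for the principal submatrix of $C$ on $S$. We freely regard $F(\cdot;\xi)$ as a function on $\mathbb R^S$, and pad vectors in $\mathbb R^S$ with zeros. Algorithms and proofs use the scaling $M=R=1$.

## 2 Minimax rates for sparse optimization with delay

### 2.1 Minimax lower bounds

The usual hard instances for parallel optimization give each loss more coordinates than there are rounds. The following bound applies to much sparser samples.

**Theorem 1.** *There are universal constants $c,c_0>0$ with the following property. Let $N\ge8$, $1\le m\le N$, $\Lambda=(c_0\log N)^{c_0}$ and $\mathcal X=[-R,R]^d$. Suppose that $k\ge\Lambda$ and*
$$\Lambda k(N/m)^7\max_jp_j\ \le\ \sum_jp_j\ \le\ k .$$
*Then*
$$\epsilon^*_{N,m}\ \ge\ \max\left\{c\,r_N,\ \frac{r_0}{\Lambda}\min\Big\{\frac mN,\ k\Big(\frac mN\Big)^2\Big\}\right\}.$$

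The proof is in Appendix A. For equal frequencies, the left inequality in the hypothesis just asks that $d$ be polynomially large in $k$, $N/m$ and $\log N$. The bound on the delay term persists if the method sees function values and may choose or reuse its samples.

### 2.2 A method attaining the quadratic rate

Our main result is the following.

**Theorem 2.** *Let Assumption A hold and let $1\le m\le N/8$. For every $\gamma\in[1,\sqrt k]$,*
$$\epsilon^*_{N,m}\le\mathcal O(1)\left[\gamma\,r_N+\frac{k^{3/2}}{\gamma}\Big(\frac mN\Big)^2\log^{3/2}\!\Big(\frac Nm\Big)\,r_0\right].\tag{3}$$

The choice $\gamma=1$ matches the statistical term of Theorem 1 up to a constant. The choice $\gamma=\sqrt k$ matches its delay term up to logarithms when $k\le N/m$. We do not know whether one method can do both.

To see the difficulty, suppose we have $T$ rounds. Smoothing at radius $\delta$ creates bias $\delta$ and curvature $1/\delta$. Acceleration then gives error $\delta+1/(\delta T^2)$, which is never below $1/T$. We instead make the smoothing matrix a variable. Given $T\ge2$, put

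$$\sigma=\frac{\gamma}{6k\sqrt{\log T}},\qquad\rho=\frac1{T^2},\qquad\beta=\frac{3\sqrt k}{\sigma}.\tag{4}$$

For a sample with support $S$, define

$$\Phi_\xi(x,C):=\mathbb E_uF(x+\sigma Cu;\xi),\qquad u\sim\mathsf N(0,I_S),$$

on $\mathcal W_S:=[-1,1]^S\times\{C\in\mathbb R^{S\times S}:C\succeq\rho I,\ C_{jj}\le2\}$. This function is jointly convex.

Suppose for now that the instance is drawn from a finitely supported prior, so that its minimizer $x^*$ is random. Let $\mathcal F_t$ contain the observations of the first $t$ rounds. For each set $S$, let $z_t(S)$ and $\Sigma_t(S)$ be the mean and covariance of $x_S^*$, given $\mathcal F_t$ and given that one further sample has support $S$. With $\alpha_t=t+1$ and $A_t=\sum_{s=0}^t\alpha_s$, define the following functions of $S$:

$$w_t=(z_t,\Sigma_t+\rho I),\qquad\bar w_t=\frac1{A_t}\sum_{s=0}^t\alpha_sw_s,\qquad q_t=\frac{A_{t-1}\bar w_{t-1}+\alpha_tw_{t-1}}{A_t}.$$

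Set $T=\lfloor N/4m\rfloor$. Round $t=1,\dots,T$ has three steps.

1. Draw an independent geometric variable $n_t\in\{0,1,\dots\}$ with mean $m$.
2. For each of the next $n_t$ samples, read its support $S$, set $(y,C)=q_t(S)$, and draw $u\sim\mathsf N(0,I_S)$. Record $(S,u,G)$, where $G=g(y+\sigma Cu;\xi)$.
3. Discard $m$ samples while the answers arrive.

The output is $\widehat x=A_T^{-1}\sum_{t=0}^T\alpha_t\mathbb E[x^*\mid\mathcal F_t]$.

Two facts drive the analysis in Appendix B. The curvature of $\Phi_\xi$ is controlled by the inverse covariance, and in that norm the posterior mean has expected quadratic variation at most $k$. Moreover, the smoothing bias is offset by the expected slack in the subgradient inequality at $x^*$. The minimax theorem then removes the prior, so the resulting method is not explicit.

Together, the two theorems locate the end of linear speedup.

**Corollary 3.** *Let $p=\max_jp_j$ and $n=Np\ge1$.*

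*(1) If $m\le n^{3/4}/\big(8pk^{3/4}\log(3kn)\big)$, then $\epsilon^*_{N,m}\le\mathcal O(1)\,r_N$.*

*(2) Suppose $\mathcal X=[-R,R]^d$, $N\ge8$, $m\le N$, $p_j\equiv p\le k/d$, $\Lambda\le k\le\sqrt n$ and $d\ge\Lambda n^4$. If $\epsilon^*_{N,m}\le Br_N$ with $B\ge1$, then $m\le B\Lambda\,n^{3/4}/(p\sqrt k)$.*

Part (1) follows from (3) with $\gamma=1$, because $r_N\ge r_0/\sqrt n$. In part (2) we may assume $N/m\le k^{1/2}n^{1/4}$. Then $k(N/m)^7\le n^4$, so Theorem 1 gives $\min\{m/N,k(m/N)^2\}\le B\Lambda/\sqrt n$, which implies the claim.

In terms of the relative accuracy $\varepsilon=n^{-1/2}$, sample-optimal learning thus takes about $\varepsilon^{-1/2}$ sequential rounds. The condition $m\lesssim1/p$ corresponds to $\varepsilon^{-2}$ rounds.

## 3 Parallel optimization with a learned smoothing matrix

When the law of the support is known, the posterior can be replaced by a convex program. This is the case when samples are drawn from a stored dataset, as in the experiments of [12].

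**Assumption B.** *The law of $S$ is known, $p_j\equiv p$, and $mp\ge1$.*

Let $J=\lceil21\log(N/m)\rceil$ and $T=\lfloor N/(2mJ)\rfloor$, and use the parameters (4). If $T<2$, then $N/m=\mathcal O(1)$ and we return any feasible point. The algorithm works on

$$\mathcal W=\mathcal X\times\{C\in\mathbb R^{d\times d}:C\succeq\rho I,\ C_{jj}\le2\}.$$

For $K\succ0$, a vector $v$ and a symmetric matrix $H$, write

$$\|(v,H)\|_K^2:=v^\top K^{-1}v+\sigma^2\operatorname{tr}(HK^{-1}H).\tag{5}$$

Set $\lambda=2^{12}\beta/T^2$ and $\nu=\gamma T^{3/2}\sqrt{p/m}\,\log(dN)$, and define

$$\chi(x,C)=-\mathbb E_S\log\det(C_S/2),\qquad\psi(x,C)=\tfrac12\|x\|_2^2+4\operatorname{tr}(C\log C-C+I),$$

$$\operatorname{seg}(a,b)=\Big(\tfrac12(a+b),\ \rho I+\tfrac14(a-b)(a-b)^\top\Big).$$

We run $J$ phases, starting from any $x_0\in\mathcal X$ and $C_0=I$. A phase starting at $w_0=(x_0,C_0)$ uses the seminorm $\|(v,H)\|_0^2=\mathbb E_S\|(v_S,H_S)\|^2_{(C_0)_S}$ and the regularizers

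$$\mathcal R_t(w)=\beta\|w-(x_0,\rho I)\|_0^2+\nu\psi(w)+\tfrac12t(t+1)\lambda\chi(w).$$

It sets $v_0=\bar v_0=\operatorname{argmin}_{\mathcal W}\mathcal R_0$ and repeats the following for $t=1,\dots,T$.

1. Put $q_t=\frac{t-1}{t+1}\bar v_{t-1}+\frac2{t+1}v_{t-1}$ and $(y,C)=\frac12(w_0+q_t)$.
2. On each of $m$ samples, evaluate $G=g(y_S+\sigma C_Su;\xi)$ with a fresh $u\sim\mathsf N(0,I_S)$. Wait $m$ steps. Let $\widehat g_t$ be the average of $\frac12\big(G,\frac\sigma2(uG^\top+Gu^\top)\big)$.
3. Put $v_t=\operatorname{argmin}_{w\in\mathcal W}\{\sum_{s\le t}s\langle\widehat g_s,w\rangle+\mathcal R_t(w)\}$ and $\bar v_t=\frac{t-1}{t+1}\bar v_{t-1}+\frac2{t+1}v_t$.

With $w'=(x',C')=\frac12(w_0+\bar v_T)$, the phase returns $w_1=\frac12w'+\frac12\operatorname{seg}(x',x_0)$, where the next phase starts. The output $\widehat x$ is the vector part of the last point returned.

**Theorem 4.** *Under Assumptions A and B, with $m\le N/8$, the expected error of this algorithm is at most $\log^3(dN)$ times the bound (3).*

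The proof is in Appendix C. Each processor reads and writes $\mathcal O(k^2)$ numbers per sample, and each round requires one convex program in $\mathcal O(d^2)$ variables. This central step is much heavier than an AdaGrad update. Whether a lock-free method with sparse updates can attain (2) remains open.

## References

[1] J. Abernethy, A. Agarwal, P. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

[2] A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. In *NeurIPS*, 2018.

[3] A. Ben-Tal and A. Nemirovski. Non-Euclidean restricted memory level method for large-scale convex optimization. *Mathematical Programming*, 102, 2005.

[4] S. Bubeck, O. Dekel, T. Koren, and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. In *COLT*, 2015.

[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. In *NeurIPS*, 2019.

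[6] S. Bubeck, Y. T. Lee, and R. Eldan. Kernel-based methods for bandit convex optimization. In *STOC*, 2017.

[7] B. Bullins, C. Guzmán, D. Martínez-Rubio, and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.

[8] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. In *FOCS*, 2023.

[9] O. Dekel, R. Gilad-Bachrach, O. Shamir, and L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR*, 13, 2012.

[10] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In *NeurIPS*, 2022.

[11] J. C. Duchi, P. L. Bartlett, and M. J. Wainwright. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization*, 22, 2012.

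[12] J. C. Duchi, M. I. Jordan, and H. B. McMahan. Estimation, optimization, and parallelism when data is sparse or highly varying. Manuscript, 2013. Short version in *NIPS*, 2013.

[13] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

[14] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

[15] A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

[16] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

[17] Z. Nie, A. Shyam, and B. Bullins. Bias-reduced and parallel heavy-tailed stochastic convex optimization in $\ell_p$ geometries. arXiv:2611.21844, 2026.

[18] F. Niu, B. Recht, C. Ré, and S. Wright. Hogwild!: a lock-free approach to parallelizing stochastic gradient descent. In *NIPS*, 2011.

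[19] H. Sherali and W. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM Journal on Discrete Mathematics*, 3, 1990.

[20] S. Stich, A. Mohtashami, and M. Jaggi. Critical parameters for scalable distributed learning with large batches and asynchronous updates. In *AISTATS*, 2021.

[21] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*, 2016.

[22] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In *NeurIPS*, 2018.

[23] L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. *JMLR*, 11, 2010.

[24] A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In *NIPS*, 2017.

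## A Proof of Theorem 1

**The statistical term** This is the argument of [12, Proposition 1], with bounded supports. Since $\sum_jp_j\le k$, some law on sets of size at most $k$ has marginals $p_j$. Take $F(x;\xi)=\sum_{j\in S}\xi_jx_j$, with independent signs $\xi_j$ of mean $\pm\delta_j$, where $\delta_j\le1/2$. A wrong sign in coordinate $j$ costs at least $p_j\delta_j$. Flipping the $j$th mean changes the law of the data by $\mathcal O(1)Np_j\delta_j^2$ in KL divergence. Assouad's lemma, with $\delta_j$ a small multiple of $\min\{1,(Np_j)^{-1/2}\}$, gives the bound $c\,r_N$.

**A chain of constraints** Let $T=\lceil N/m\rceil$. Let $D$ be the least power of two with $D\ge16\log_2N$, and let $h$ be the least integer with $D^h\ge2T$. Put $L=T+h$ and $\theta=(1+4/D)/D$. Then

$$h\le D/4,\qquad L\le D^h\le2DT,\qquad L\theta^h\le e.\tag{6}$$

Draw independent uniform *keys* $a_1,\dots,a_{L+h+1}:[D^5]\to[D]$. A *letter* is a pair $(\ell,o)$ of a position $\ell\in[D^5]$ and a symbol $o\in[D]$. A word $w=(\ell_1,o_1)\cdots(\ell_r,o_r)$ is *correct in layer* $s\in\{0,\dots,L\}$ if $o_i=a_{s+i}(\ell_i)$ for all $i$.

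Introduce real variables $y_s(w)$ for $1\le|w|\le h+1$, and set $y_s(\emptyset)=1$. For $|w|\le h$, let $\nu_s(w)$ be the maximum of $0$ and the following terms:

- (a) $\sum_o|y_s(w(\ell,o))|-y_s(w)$, for every $\ell$;
- (b) $-y_s(wcc')$, for all letters $c,c'$, if $|w|<h$;
- (c) $y_{s-1}(cw)-y_s(w)$, for every letter $c$, if $|w|=h$ and $s\ge1$;
- (d) $1-y_0(w)$, if $|w|=h$, $s=0$ and $w$ is correct.

These terms involve only the keys $a_1,\dots,a_h$.

For $|w|<h$, put $t=s+|w|+1$. Let $y'$ be the average of $y_s(w(\ell,a_t(\ell)))$ over $\ell$. Let $y''$ be the average of $y_s(w(\ell,a_t(\ell))(\ell',a_{t+1}(\ell')))$ over $\ell,\ell'$. We call

$$\lambda_s(w)=\tfrac12\big[(y'-y'')-\theta(y_s(w)-y')\big]$$

a *hidden term of index $t$*. Set $\phi_s(w)=\max\{\nu_s(w),\lambda_s(w)\}$ if $|w|<h$, and $\phi_s(w)=\nu_s(w)$ if $|w|=h$. These functions of $y$ are convex and nonnegative. They all vanish at the assignment $y_s(w)=\mathbf 1\{w\text{ is correct in layer }s\}$.

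Let $U_{s,r}$ and $\varepsilon_{s,r}$ be the averages of $y_s(w)$ and $\phi_s(w)$ over the correct words of length $r$. Put $\varepsilon_s=\sum_{r=0}^h\varepsilon_{s,r}$. We prove the next two lemmas in Sections A.1 and A.2.

**Lemma 5.** *For every assignment $y$, we have $1-U_{L,1}\le62\sum_s\varepsilon_s$.*

**Lemma 6.** *Fix $y$, a layer $s$, and a word $w$ with $|w|<h$. Outside an event of probability at most $e^{-2D}$ that depends only on $a_{s+|w|+1}$,*
$$y'\le\tfrac2D\big(y_s(w)+\nu_s(w)\big)\qquad\text{and}\qquad\lambda_s(w)\le\nu_s(w).$$

**Defining the losses** Let $K=D^b$, with $b\ge0$, be the largest power of $D$ satisfying $2D^{12}K\le k$. Within each layer, put two words in the same *group* if they have the same sequence of positions and their symbols agree after the first $b$. A group contains at most $K$ words, of which at most one is correct.

Give each group $\mathcal G$ of nonempty words its own coordinates $x_{\mathcal G}\in[-1,1]^K$. Assign its words distinct rows $H_w$ of a $K\times K$ Hadamard matrix, and set $y_s(w)=\langle H_w,x_{\mathcal G}\rangle/K$. The assignment above is feasible: take $x_{\mathcal G}=H_w$ if $\mathcal G$ contains a correct word $w$, and $x_{\mathcal G}=0$ otherwise.

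To draw a sample, choose $s\in\{0,\dots,L\}$, then $r\in\{0,\dots,h\}$, then a word of length $r$, each uniformly. If $\mathcal G$ is the group of this word, the loss is

$$F(x;\mathcal G)=\frac K{2D}\max_{w\in\mathcal G}\phi_s(w).$$

Appending a fixed letter maps a group into one group, and prepending a fixed letter maps it into at most $D$ groups. Hence $F(\cdot;\mathcal G)$ involves a set of at most $2D^{12}$ groups that can be specified without the keys. We take their coordinates as its support, which has size at most $k$.

Subgradients of $\phi_s(w)$ with respect to $y$ have $\ell_1$-norm at most $D+1$. Subgradients of $F$ therefore have $\ell_\infty$-norm at most $1$. The oracle differentiates the first maximizing term, in a fixed order in which hidden terms come last.

Given the positions, the sampled group contains the correct word with probability at least $\min\{1,K/D^h\}$. Thus $\min f=0$, and

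$$f(x)\ge\frac{K\min\{1,K/D^h\}}{2D(L+1)(h+1)}\sum_s\varepsilon_s\ \ge\ D^{-\mathcal O(1)}\,k\min\Big\{\frac1T,\frac k{T^2}\Big\}\sum_s\varepsilon_s.\tag{7}$$

**One key per round** Split the steps into $T$ consecutive rounds of at most $m$ steps. Each query depends only on answers from earlier rounds. Consider a modified oracle that, in round $\tau$, omits all hidden terms of index at least $h+\tau$.

Fix the samples and the method's randomness. By induction, the queries made to the modified oracle in round $\tau$ depend only on $a_1,\dots,a_{h+\tau-1}$. The output depends only on $a_1,\dots,a_L$. So Lemma 6 applies to every omitted term at every query. It also applies to the output, with $s=L$ and $w=\emptyset$.

The total failure probability is at most $(ND^h+1)e^{-2D}\le1/2$. If no failure occurs, the modified and true runs coincide, and the output satisfies $U_{L,1}\le\frac12+\varepsilon_L$. Lemma 5 then gives $\sum_s\varepsilon_s\ge1/126$. By (7), the expected error is at least $D^{-\mathcal O(1)}k\min\{1/T,k/T^2\}$.

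**Matching the frequencies** The construction has $d_0\le2K(L+1)D^{6(h+1)}\le D^{\mathcal O(1)}kT^7$ coordinates. Their frequencies $\pi_i$ satisfy $\sum_i\pi_i\le k$. For $c_0$ large enough, the hypothesis gives $d_0\max_jp_j\le r_0/2$. We can therefore greedily choose disjoint sets $J_i\subset[d]$ of positive mass with $\sum_{j\in J_i}p_j\ge r_0\pi_i/2k$.

Define a new instance as follows. With probability $1-r_0/2k$, the sample has empty support and zero loss. Otherwise, draw a sample as above and replace each coordinate $i$ by a random $j\in J_i$, chosen proportionally to $p_j$. This instance obeys Assumption A and has minimum zero.

By Jensen's inequality, its risk at $x$ is at least $(r_0/2k)f(\bar x)$, where $\bar x_i$ is the weighted average of $x$ over $J_i$. Each of its queries can be simulated by one query to the original instance. This proves the theorem. □

### A.1 Proof of Lemma 5

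Put $\delta_s=1-U_{s,h}$. Averaging (a) over correct words gives $U_{s,r+1}\le U_{s,r}+\varepsilon_{s,r}$, so $1-U_{s,1}\le\delta_s+\varepsilon_s$. Averaging the hidden terms gives

$$U_{s,r+1}-U_{s,r+2}\le\theta(U_{s,r}-U_{s,r+1})+2\varepsilon_{s,r}\qquad(0\le r<h).$$

Iterating from $U_{s,0}=1$ yields $U_{s,h}-U_{s,h+1}\le\theta^h\delta_s+3\varepsilon_s$. By (c), we have $U_{s,h+1}\le U_{s+1,h}+\varepsilon_{s+1}$. Hence

$$\delta_{s+1}\le(1+\theta^h)\delta_s+3\varepsilon_s+\varepsilon_{s+1}.$$

By (d), $\delta_0\le\varepsilon_0$. Now (6) gives $\delta_L\le4e^e\sum_s\varepsilon_s$, and $4e^e+1<62$. □

### A.2 Proof of Lemma 6

Write $\nu=\nu_s(w)$ and $B=y_s(w)+\nu$. By (a), the $D^5$ independent variables $|y_s(w(\ell,a_t(\ell)))|$ lie in $[0,B]$ and have means at most $B/D$. Hoeffding's inequality gives $y'\le(D^{-1}+D^{-2})B$ with probability at least $1-e^{-2D}$.

We have $(1+\theta)(D^{-1}+D^{-2})\le\theta$, and (b) gives $-y''\le\nu$. Therefore

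$$2\lambda_s(w)=(1+\theta)y'-y''-\theta y_s(w)\le\theta B+\nu-\theta y_s(w)\le2\nu .\qquad\square$$

## B Proof of Theorem 2

We first remove the coordinates with $p_j<1/N$ by setting them to zero inside the losses. This changes $f$ by at most $r_N$ on $\mathcal X$, and lets us replace those $p_j$ by zero. So we may assume $\sum_j\sqrt{p_j/N}\le r_N$.

Fix a finitely supported prior; Section B.5 removes it. We analyze the procedure of Section 2.2 with no limit on the number of samples. The variables $n_t/m$ have mean $1$ and uniformly exponential tails, so the procedure needs more than $N$ samples with probability at most $e^{-cT}$. Stopping in that event adds at most $\mathcal O(1)r_0/T^2$ to the error.

By (4),

$$4\sigma^2k\le\frac1{9\log T}\le\frac16\qquad\text{and}\qquad\sigma k\le\gamma.\tag{8}$$

In particular, on $\mathcal W_S$ each coordinate of $\sigma Cu$ has variance at most $1$. It follows that $F(x;\xi)\le\Phi_\xi(x,C)\le F(x;\xi)+|S|$.

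The proof rests on four lemmas, proved in Sections B.1–B.4. The first two concern a single loss. Recall the norm (5).

**Lemma 7.** *If the matrix parts of $w,w'\in\mathcal W_S$ both dominate $K\succ0$, then*
$$\Phi_\xi(w')\le\Phi_\xi(w)+\langle\nabla\Phi_\xi(w),w'-w\rangle+\tfrac\beta2\|w'-w\|_K^2 .$$

**Lemma 8.** *Let $\mathcal L$ be the linearization of $\Phi_\xi$ at $(y,C)\in\mathcal W_S$. Put $Y=y+\sigma Cu$, $G=g(Y;\xi)$ and*
$$e(x)=G+\sigma^2CG+\sigma\langle G,x-Y\rangle u .$$
*For all $x,z\in[-1,1]^S$ and symmetric $\Sigma$,*
$$\mathcal L(z,\Sigma+\rho I)-F(x;\xi)\le\mathbb E_u\big[\langle e(x),z-x\rangle+\sigma\langle u,\Sigma G\rangle\big]+6|S|/T^2 .$$

Now draw a *test sample* $\xi$ from the true instance, independently of the run given that instance. Let $S$ be its support, and let $\mathcal G_t$ be generated by $\mathcal F_t$ and $S$. We evaluate $z_t,\Sigma_t,w_t,\bar w_t,q_t$ at this $S$. Thus $z_t$ and $\Sigma_t$ are the mean and covariance of $x^*_S$ given $\mathcal G_t$. Note that $\mathbb E|S|\le r_0$.

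**Lemma 9.** *For each $s$, we have $\sum_{t>s}\mathbb E\|w_t-w_{t-1}\|^2_{\Sigma_s+\rho I}\le3r_0$.*

**Lemma 10.** *For $t\ge1$, define $u,G,e$ as in Lemma 8 at the point $q_t$, and put*
$$\Gamma_t=\langle e(x_S^*),z_t-x_S^*\rangle+\sigma\langle u,\Sigma_tG\rangle .$$
*Then*
$$\sum_{t=1}^T\Big(|\mathbb E\Gamma_t|+\mathbb E\big\|z_t-\mathbb E[x^*\mid\mathcal F_t]_S\big\|_1\Big)\le\mathcal O(1)\,\gamma\sqrt{\frac Tm}\sum_j\sqrt{p_j}.$$

Let $\mathcal L_t$ be the linearization of $\Phi_\xi$ at $q_t$, and let $\bar C_t$ be the matrix part of $\bar w_t$. We have $\bar w_t-q_t=(\alpha_t/A_t)(w_t-w_{t-1})$ and $\alpha_t^2\le2A_t$. The matrix parts of $\bar w_t$ and $q_t$ both dominate $\bar C_{t-1}/3$. Lemma 7 and the inequality $\mathcal L_t\le\Phi_\xi$ therefore give

$$A_t\Phi_\xi(\bar w_t)\le A_{t-1}\Phi_\xi(\bar w_{t-1})+\alpha_t\mathcal L_t(w_t)+3\beta\|w_t-w_{t-1}\|^2_{\bar C_{t-1}}.\tag{9}$$

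Matrix inversion is operator convex, and $\alpha_s/A_{t-1}\le2/(s+2)$ for $s<t$. Hence

$$\bar C_{t-1}^{-1}\preceq\sum_{s<t}\frac2{s+2}(\Sigma_s+\rho I)^{-1}.$$

By Lemma 9, the last terms in (9) have total expectation at most $18\beta r_0\log(T+1)$.

Sum (9) over $t$, and apply Lemma 8 with $x=x_S^*$. Since $\Phi_\xi(w_0)-F(x^*;\xi)\le3|S|$, we obtain

$$\mathbb E\big[\Phi_\xi(\bar w_T)-F(x^*;\xi)\big]\le\frac1{A_T}\sum_{t=1}^T\alpha_t\mathbb E\Gamma_t+\mathcal O(1)\frac{\beta r_0\log T}{T^2}.$$

Also $\mathbb Ef(\widehat x)=\mathbb EF(\widehat x;\xi)$, and

$$F(\widehat x;\xi)\le\Phi_\xi(\bar w_T)+\frac1{A_T}\sum_{t=0}^T\alpha_t\big\|z_t-\mathbb E[x^*\mid\mathcal F_t]_S\big\|_1 .$$

The term $t=0$ is at most $2|S|/A_T$. For the others we use Lemma 10, together with $\alpha_t/A_T\le2/T$ and $mT\ge N/8$. The result is

$$\mathbb E[f(\widehat x)-f(x^*)]\le\mathcal O(1)\Big[\gamma r_N+\frac{\beta r_0\log T}{T^2}\Big].$$

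Since $\beta=18k^{3/2}\sqrt{\log T}/\gamma$, this is the bound (3) for the given prior.

### B.1 Proof of Lemma 7

By mollification we may assume that $F=F(\cdot;\xi)$ is smooth with bounded Hessian. The claimed inequality passes to the limit by dominated convergence. Fix a point $(y,C)$ on the segment from $w$ to $w'$. Write $Z=\sigma C$ and $G(u)=\nabla F(y+Zu)$, so that $\|G\|_2\le\sqrt k$.

Consider all affine fields $V(u)=v+Hu$, with $H$ not necessarily symmetric. Give them the Hilbert norm $\|V\|^2=\mathbb E\|V(u)\|_2^2=\|v\|_2^2+\|H\|_F^2$. Define a positive semidefinite operator $\mathcal Q$ on this space by

$$\langle V,\mathcal QV'\rangle=\mathbb E\big[V^\top\nabla^2F(y+Zu)V'\big].$$

Gaussian integration by parts, applied to the function $\langle V,G\rangle$ along the field $V'=v'+H'u$, gives

$$\langle V,\mathcal Q(ZV')\rangle=\mathbb E\big[\langle V,G\rangle(\langle u,V'\rangle-\operatorname{tr}H')\big]-\mathbb E\langle HV',G\rangle .$$

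We have $\mathbb E(\langle u,V'\rangle-\operatorname{tr}H')^2\le2\|V'\|^2$. So the right side is at most $(1+\sqrt2)\sqrt k\,\|V\|\|V'\|$ in absolute value, and $\|\mathcal QZ\|\le3\sqrt k$.

The self-adjoint operator $Z^{1/2}\mathcal QZ^{1/2}$ is similar to $\mathcal QZ$. It follows that $\mathcal Q\preceq3\sqrt k\,Z^{-1}\preceq\beta K^{-1}$. If $w'-w=(v,H)$, the second derivative of $\Phi_\xi$ along the segment is $\langle V,\mathcal QV\rangle$ with $V=v+\sigma Hu$. This is at most $\beta\|w'-w\|_K^2$. □

### B.2 Proof of Lemma 8

Let $\mathcal D=F(x;\xi)-F(Y;\xi)-\langle G,x-Y\rangle$. Then $0\le\mathcal D\le2\|x-Y\|_1$, so $(\mathbb E_u\mathcal D^2)^{1/2}\le5|S|$. Expanding the linearization gives

$$\mathcal L(z,\Sigma+\rho I)-F(x;\xi)=\mathbb E_u\big[-\mathcal D+\langle G,z-x\rangle+\sigma\langle u,\Sigma G\rangle+\sigma\rho\langle u,G\rangle\big].\tag{10}$$

The last term contributes at most $|S|/T^2$.

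Put $\tau=\sigma\langle u,x-z\rangle$. By (8), this is a centered Gaussian of variance $s^2\le1/(9\log T)$. Its tail satisfies $\mathbb E(1+\tau)_-^2\le s^2e^{-1/(2s^2)}\le T^{-4}$. Since $\mathcal D\ge0$, Cauchy–Schwarz gives $\mathbb E_u[(1+\tau)\mathcal D]\ge-5|S|/T^2$. That is,

$$-\mathbb E_u\mathcal D\le\mathbb E_u[\tau\mathcal D]+5|S|/T^2 .$$

Stein's identity $\mathbb E_u[uF(Y;\xi)]=\sigma C\,\mathbb E_uG$ shows that

$$\mathbb E_u[\tau\mathcal D]=\mathbb E_u\big\langle\sigma^2CG+\sigma\langle G,x-Y\rangle u,\ z-x\big\rangle .$$

Substituting into (10) proves the lemma. □

### B.3 Proof of Lemma 9

Condition on $\mathcal G_s$. Let $\Delta=x_S^*-z_s$ and $P=(\Sigma_s+\rho I)^{-1/2}$. Then $\|\Delta\|_2^2\le4k$ and $\mathbb E\|P\Delta\|_2^2\le|S|$.

Consider the martingales $\zeta_t=\mathbb E[\Delta\mid\mathcal G_t]$ and $Q_t=\mathbb E[\Delta\Delta^\top\mid\mathcal G_t]$, and write $\delta$ for a time increment. Orthogonality of increments gives

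$$\sum_{t>s}\mathbb E\|P\delta\zeta_t\|_2^2\le|S|,\qquad\sum_{t>s}\mathbb E\|P\delta Q_t\|_F^2\le4k|S| .$$

We have $\delta z_t=\delta\zeta_t$ and

$$\delta\Sigma_t=\delta Q_t-\delta\zeta_t\,\zeta_t^\top-\zeta_{t-1}\delta\zeta_t^\top .$$

The middle term satisfies $\sum_t\mathbb E\|P\delta\zeta_t\zeta_t^\top\|_F^2\le4k|S|$.

For the last term, let $\mu_t=\max_{s\le r\le t}\|P\zeta_r\|_2^2$, so that $\mu_s=0$. Note that $\mathbb E[\sum_{t>r}\|\delta\zeta_t\|_2^2\mid\mathcal G_r]\le\operatorname{tr}\Sigma_r\le k$. Summation by parts and Doob's inequality give

$$\sum_{t>s}\mathbb E\|P\zeta_{t-1}\delta\zeta_t^\top\|_F^2\le\mathbb E\sum_{r>s}\delta\mu_r\sum_{t>r}\|\delta\zeta_t\|_2^2\le k\,\mathbb E\mu_T\le4k|S| .$$

The conditional sum in the lemma is therefore at most $|S|(1+36\sigma^2k)$, which is at most $3|S|$ by (8). □

### B.4 Proof of Lemma 10

Let $\mathcal G_t^+$ be generated by $\mathcal G_t$ and $(u,G)$. In this proof we take posterior moments of the whole vector $x^*$. We mark those given $\mathcal G_t^+$ by a superscript $+$.

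**One more observation** For a $\sigma$-field $\mathcal H$, let $V(\mathcal H)$ be either $\mathbb E\operatorname{Var}(x_j^*\mid\mathcal H)$ or the conditional entropy of a finite-valued randomized function of $x^*$. Imagine continuing round $t$ indefinitely, and let $d_{t,i}$ be the decrease in $V$ caused by its $i$th observation.

Given the instance and $\mathcal F_t$, the test observation $(S,u,G)$ has the law of one more observation of round $t$. The geometric law satisfies $\mathbb P(n_t=i-1)=\mathbb P(n_t\ge i)/m$. Hence

$$V(\mathcal F_t)-V(\mathcal G_t^+)=\sum_{i\ge1}\mathbb P(n_t=i-1)\,d_{t,i}=\frac{V(\mathcal F_{t-1})-V(\mathcal F_t)}m.\tag{11}$$

Summing over $t$ in the case of the variance gives

$$\sum_{t=1}^T\Big(\mathbb E(z^+_{t,j}-z_{t,j})^2+\mathbb E\big(z_{t,j}-\mathbb E[x^*_j\mid\mathcal F_t]\big)^2\Big)\le\frac1m .$$

Since $\mathbb P(j\in S)\le p_j$, Cauchy–Schwarz proves the part of the lemma about $\ell_1$ distances. It also shows that whenever $\mathbb EX_{t,j}^2\le\mathcal O(1)\gamma^2p_j$,

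$$\sum_{t,j}\mathbb E\big|X_{t,j}(z^+_{t,j}-z_{t,j})\big|\le\mathcal O(1)\gamma\sqrt{T/m}\sum_j\sqrt{p_j}.\tag{12}$$

**Cancelling the bias** The vector $e(x^*)$ is the sum of $\sigma\langle G,x^*\rangle u$ and a $\mathcal G_t^+$-measurable vector. Therefore

$$\mathbb E\big[\langle e(x^*),z_t^+-x^*\rangle\mid\mathcal G_t^+\big]=-\sigma\langle u,\Sigma_t^+G\rangle,$$

and so

$$\mathbb E\Gamma_t=\mathbb E\langle e(x^*),z_t-z_t^+\rangle+\sigma\,\mathbb E\langle u,(\Sigma_t-\Sigma_t^+)G\rangle.\tag{13}$$

By (8) and Gaussian moment bounds, $\mathbb Ee_j(x^*)^2\le\mathcal O(1)\gamma^2p_j$. Thus (12) controls the first term.

In the second term write $\Sigma=Q-zz^\top$, where $Q$ now denotes the posterior second moment of $x^*$. The rank-one parts contribute at most

$$\sigma\,\mathbb E\sum_{j\in S}\big(k|u_j|+\|u\|_1\big)\,|z_{t,j}-z_{t,j}^+|,$$

which (12) also controls.

**The second moments** Given $x^*$, draw independent $a,b\in\{-1,1\}^d$, each with mean $x^*$. Then $\mathbb E\langle u,Q_t^+G\rangle=\mathbb E[\langle u,a\rangle\langle G,b\rangle]$. The quantity $\mathbb E\langle u,Q_tG\rangle$ is the same expectation under the *decoupled* law, in which $(a,b)$ and $(u,G)$ are independent given $\mathcal G_t$.

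Order the coordinates so that $p_1\ge p_2\ge\cdots$. Let $a^r$ and $b^r$ retain only the coordinates $j<2^{r+1}$, so that $a^{-1}=b^{-1}=0$. Then $\langle u,a\rangle\langle G,b\rangle=\sum_{r\ge0}h_r$, where

$$h_r=\langle u,a^r-a^{r-1}\rangle\langle G,b^r\rangle+\langle u,a^{r-1}\rangle\langle G,b^r-b^{r-1}\rangle .$$

With $k_r=|S\cap[2^r,2^{r+1})|$, we have

$$|h_r|\le k\,|\langle u,a^r-a^{r-1}\rangle|+k_r\,|\langle u,a^{r-1}\rangle| .$$

So under the decoupled law, given $\mathcal G_t$, the variable $h_r$ is sub-Gaussian with parameter $\mathcal O(1)k\sqrt{k_r}$.

We now use [24, Lemma 1]: if $h(X,X')$ is $s$-sub-Gaussian under the product of the marginals, then its means under the joint and product laws differ by at most $\sqrt{2s^2I(X;X')}$. Apply this conditionally on $\mathcal G_t$, and then use Cauchy–Schwarz. With $I_{t,r}=I(a^r,b^r;u,G\mid\mathcal G_t)$, we get

$$\big|\mathbb E\langle u,(Q_t-Q_t^+)G\rangle\big|\le\mathcal O(1)\,k\sum_r\sqrt{\mathbb E[k_r]\,I_{t,r}} .$$

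Here $\mathbb Ek_r\le2^rp_{2^r}$. Identity (11), applied to the entropy of $(a^r,b^r)$, gives $\sum_tI_{t,r}\le2^{r+2}/m$. The sum over $t$ of the last display is thus at most

$$\mathcal O(1)\,k\sqrt{T/m}\sum_r2^r\sqrt{p_{2^r}}\ \le\ \mathcal O(1)\,k\sqrt{T/m}\sum_j\sqrt{p_j}.$$

Multiplying by $\sigma\le\gamma/k$ completes the bound on (13). □

### B.5 Removing the prior

We pass to a game with finitely many deterministic methods. Restrict the parameters $(y,C)$ to finite nets of the sets $\mathcal W_S$, and restrict the output to a finite net of $\mathcal X$. Queries still use an exact Gaussian $u$. The method records only $S$ and the coordinates of $u$ and $G$ rounded toward zero on a finite symmetric grid.

Run the procedure with posteriors based on these records, rounding each $q_t$ and the output. As the nets are refined and the grid fills the line, the proof changes by $o(1)$, uniformly over priors, for the following reasons.

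- By Lemma 7 with $K=\rho I$, the functions $\Phi_\xi$ and their gradients are uniformly Lipschitz on $\mathcal W_S$. Rounding $q_t$ therefore changes $\mathcal L_t$ by $o(1)$ in (9). Rounding the output also costs $o(1)$.
- Lemma 8 applies at the rounded point. Lemma 9 and identity (11) hold as stated for the rounded records.
- The variable $\Gamma_t$ is a polynomial in $(u,G)$ with bounded coefficients. Replacing $(u,G)$ by its rounded value changes $\mathbb E\Gamma_t$ by $o(1)$. Section B.4 then applies, because the rounded coordinates of $u$ are independent, symmetric and no larger in absolute value.

Each instance defines a bounded vector of risks, indexed by the finitely many deterministic methods. We have shown that every convex combination of these vectors has a coordinate at most the bound (3) plus $o(1)$. By the finite-dimensional minimax theorem, some mixture of deterministic methods satisfies this bound on every instance. Refining the discretization proves Theorem 2. □

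## C Proof of Theorem 4

Fix an instance with minimizer $x^*$, and let $\Phi(x,C)=\mathbb E\Phi_\xi(x_S,C_S)$. We track two nonnegative quantities:

$$\Delta(x,C)=\Phi(x,C)-f(x^*),\qquad\mathcal D(x,C)=\mathbb E_S\big[(x^*-x)_S^\top C_S^{-1}(x^*-x)_S\big].$$

**Smoothing along a segment** At $\operatorname{seg}(a,b)$, the perturbed point is $\frac{a+b}2+\tau\frac{a-b}2+\sigma\rho u$, where $\tau=\frac\sigma2\langle u,a-b\rangle$. Clip $\tau$ to $[-1,1]$, using the tail bound of Section B.2, and drop the last term. Convexity and the symmetry of $\tau$ then give, for $a,b\in\mathcal X$,

$$\Phi(\operatorname{seg}(a,b))\le\tfrac12\big(f(a)+f(b)\big)+3r_0/T^2.\tag{14}$$

**The noise** Condition on the starting point $w_0$ of a phase, and put $\Psi(w)=\Phi(\frac12(w_0+w))$. The error $\eta_t=\widehat g_t-\nabla\Psi(q_t)$ has conditional mean zero.

On positive definite matrices of trace at most $2d$, the function $\operatorname{tr}(C\log C)$ is $1/(4d)$-strongly convex in the nuclear norm [3]. Hence $\psi$ is $1$-strongly convex on $\mathcal W$ for the norm $\|(x,C)\|^2=\|x\|_2^2+\|C\|_{\rm nuc}^2/d$. Also $0\le\psi\le\mathcal O(1)d\log(2d)$. The dual norm is given by $\|(x,C)\|_*^2=\|x\|_2^2+d\|C\|_{\rm op}^2$.

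For independent centered $d\times d$ matrices $Z_i$, the main theorem of [21] gives

$$\mathbb E\Big\|\sum_iZ_i\Big\|_{\rm op}^2\le\mathcal O(1)\Big[\log(2d)\Big\|\sum_i\mathbb E(Z_iZ_i^\top+Z_i^\top Z_i)\Big\|_{\rm op}+\log^2(2d)\,\mathbb E\max_i\|Z_i\|_{\rm op}^2\Big].$$

For $m$ centered copies of $uG^\top$, the variance term is at most $2mk^2p$. The expected maximum is at most $\mathcal O(1)k^2\log(2m)$. Using $mp\ge1$, $\sigma k\le\gamma$ and $\mathbb E\|G\|_2^2\le dp$, we obtain

$$\mathbb E\|\eta_t\|_*^2\le\mathcal O(1)\,\gamma^2\frac{dp}m\log^3(dN).\tag{15}$$

**One phase** We begin with the standard analysis of accelerated dual averaging [23]. Let $B_t=t(t+1)/2$, and let $\mathcal L_t$ be the linearization of $\Psi$ at $q_t$. The point $v_t$ minimizes

$$\mathcal M_t(w)=\mathcal R_t(w)+\sum_{s\le t}s\big[\mathcal L_s(w)+\langle\eta_s,w-v_{s-1}\rangle\big].$$

Lemma 7 gives

$$B_t\Psi(\bar v_t)\le B_{t-1}\Psi(\bar v_{t-1})+t\mathcal L_t(v_t)+\beta\|v_t-v_{t-1}\|_0^2 .$$

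Strong convexity of $\mathcal M_{t-1}$, together with $\chi\ge0$, gives

$$\mathcal M_t(v_t)\ge\mathcal M_{t-1}(v_{t-1})+t\mathcal L_t(v_t)+\beta\|v_t-v_{t-1}\|_0^2-\frac{t^2}{2\nu}\|\eta_t\|_*^2 .$$

Since $\mathcal M_0\ge0$, it follows that

$$B_t\Psi(\bar v_t)\le\mathcal M_t(v_t)+\frac1{2\nu}\sum_{s\le t}s^2\|\eta_s\|_*^2.\tag{16}$$

We compare with $w^\circ=\operatorname{seg}(x^*,x_0)$. By (14) and (8),

$$\Psi(w^\circ)-f(x^*)\le\tfrac34\Delta(w_0)+2r_0/T^2,\qquad\|w^\circ-(x_0,\rho I)\|_0^2\le\mathcal D(w_0).$$

Let $C_t$ be the matrix part of $v_t$ for $t\ge1$. By optimality of $v_t$, the difference $\mathcal M_t(w^\circ)-\mathcal M_t(v_t)$ is at least $B_t\lambda$ times the Bregman divergence of $\chi$. Because $0\le\chi\le r_0\log(2T^2)$, that divergence satisfies

$$\chi(w^\circ)-\chi(v_t)-\langle\nabla\chi(v_t),w^\circ-v_t\rangle\ge\tfrac14\mathcal D(x_0,C_t)-r_0\big(1+\log(2T^2)\big).$$

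Moreover, $\mathbb E\mathcal M_t(w^\circ)\le B_t\Psi(w^\circ)+\mathcal R_t(w^\circ)$. For $t\ge T/2$ we have $B_t\ge T^2/8$. Combining these facts with (15) and (16) gives, for all such $t$,

$$\mathbb E\Big[\Psi(\bar v_t)-f(x^*)+\frac\lambda4\mathcal D(x_0,C_t)\Big]\le\Theta:=\frac34\Delta(w_0)+\frac{8\beta}{T^2}\mathcal D(w_0)+\mathcal O(1)\,\mathcal E,\tag{17}$$

where

$$\mathcal E=\frac{\beta r_0\log T}{T^2}+\gamma d\sqrt{\frac p{mT}}\,\log^2(dN).$$

**Contraction** Both $\Psi(\bar v_t)-f(x^*)$ and $\mathcal D(x_0,C_t)$ are nonnegative. Taking $t=T$ in (17) gives $\mathbb E\Delta(w')\le\Theta$. The matrix $C'$ dominates one quarter of a convex combination of the $C_t$ with $t\ge T/2$. Convexity of inversion therefore gives $\mathbb E\mathcal D(x_0,C')\le16\Theta/\lambda$.

The point $w_1$ has vector part $x_0+\frac34(x'-x_0)$. Its matrix part dominates both $\frac12C'$ and $\frac18(x'-x_0)(x'-x_0)^\top$. Using these facts and (14), we get

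$$\mathcal D(w_1)\le4\mathcal D(x_0,C')+9r_0,\qquad\Delta(w_1)\le\tfrac34\Delta(w')+\tfrac14\Delta(w_0)+2r_0/T^2 .$$

Let $\mathcal V=\Delta+8\beta\mathcal D/T^2$, which equals $\Delta+\lambda\mathcal D/512$. Then

$$\mathbb E\mathcal V(w_1)\le\tfrac78\Theta+\tfrac14\Delta(w_0)+\mathcal O(1)\mathcal E\le\tfrac{29}{32}\mathcal V(w_0)+\mathcal O(1)\mathcal E .$$

Initially $\Delta\le3r_0$ and $\mathcal D\le4r_0$. Since $(29/32)^J\le(m/N)^2$, the expected error after $J$ phases is at most $\mathcal O(1)\mathcal E$. Finally, $mT\ge N/(4J)$ and $r_N=d\sqrt{p/N}$, so $\mathcal E$ is at most $\log^3(dN)$ times the bound (3). □
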